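# How Many Players Must Randomize in an Anonymous Game?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daskalakis (2008) proved that every two-strategy anonymous game has a well-supported $\epsilon$-Nash equilibrium in which either $O(1/\epsilon^3)$ players randomize or all randomizing players share one mixed strategy. We determine how far this can be improved, for payoffs in $[0,1]$ and $\epsilon\to0$. The best threshold in the dichotomy is $(1+o(1))/(2\pi\epsilon^2)$. Without the second alternative the threshold is four times larger, and with any fixed number $s$ of strategies it is $(1+o(1))\,2(s-1)/(\pi\epsilon^2)$.

The exponent 3 is nevertheless optimal if payoffs are to be preserved. We construct two-strategy games with an exact equilibrium paying every player at least $0.98$, in which any $\epsilon$-approximate equilibrium paying someone more than $0.02$ has $\Omega(1/\epsilon^3)$ randomizing players, not all using the same mixed strategy. The lower bounds come from explicit games. The upper bounds are existential and use a fixed point argument.

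## 1 Introduction

Nash's theorem guarantees an equilibrium only when players may randomize, and in general all of them may have to. In an *anonymous* game, a player's payoff depends on her own strategy and on how many of the others choose each strategy. Randomness supplied by a few players then blurs the counts for everybody, so one may hope that a few are enough. *How many players must randomize in an approximate equilibrium?*

For two strategies, Daskalakis [6] showed that there is always an $\epsilon$-Nash equilibrium in which either $O(1/\epsilon^3)$ players randomize or all randomizing players use the same mixed strategy. He derived an efficient approximation scheme from this dichotomy, and suggested that similar structure should exist with more strategies. Later work gave faster algorithms [9, 7, 10] and hardness results [3, 13, 4]. We know of no published improvement of the threshold $1/\epsilon^3$, and of no lower bound of comparable size.

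In this paper we find the optimal threshold, including its constant. For payoffs in $[0,1]$, well-supported equilibria and $\epsilon\to0$, we show the following.

(a) The dichotomy holds with threshold $(1+o(1))/(2\pi\epsilon^2)$, and this is asymptotically optimal (Theorem 3.2).

(b) For each fixed number $s\ge2$ of strategies, $(1+o(1))\,2(s-1)/(\pi\epsilon^2)$ randomizing players suffice with no second alternative, and some games need that many (Theorem 3.3).

(c) If the equilibrium must preserve the payoffs of a given exact equilibrium, even very roughly, the threshold in the dichotomy is $\Omega(1/\epsilon^3)$ (Theorem 3.4). In particular, the probabilistic lemma behind [6] is tight (Corollary 3.5).

So the exponent 3 is optimal for the method of [6], which rounds an arbitrary equilibrium, while the exponent for existence is 2. We make no claim about running times.

The closest lower bound is due to Daskalakis and Papadimitriou [9]. They control a player's mixed strategy by using the fact that she is missing from the count she sees. Their games have three separately counted types of players, and yield a $2^{\Omega(\epsilon^{-1/3})}$ bound for oblivious algorithms. We borrow this idea, and use it with a single count. Pure approximate equilibria exist when payoffs are Lipschitz [8, 1]. The papers [12, 5, 14] make payoffs Lipschitz by letting *every* player tremble, and [14] finds the sharp Lipschitz constant that results. Those equilibria need not be well-supported.

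**Overview of Techniques:** Take two strategies, and let the count have standard deviation $\sigma$. For a player whose payoff is a step function, removing her own probability $q$ from the count changes her incentive by about $\sqrt{2/\pi}\,q/\sigma$. The equilibrium condition therefore locates $q$ to within $\rho=\epsilon\sigma\sqrt{\pi/2}$. If $\rho<1/2$, she can be made to randomize. If $\rho<1/4$, two players can be made to randomize differently. As $m$ randomizing players give $\sigma^2\le m/4$, these two values of $\rho$ explain the constants $2/\pi$ and $1/(2\pi)$. For (a) we must also exclude equilibria of large variance. We do so with payoffs that measure the variance and destroy most players' indifference once it is too large.

By (c), the upper bounds cannot be obtained by rounding a given equilibrium. We instead place the rounding inside Kakutani's theorem. A player keeps randomizing only if she accounts for a noticeable share of the covariance of the counts. These shares add up to at most $s-1$, as in Foster's theorem on effective resistances [11]. To show that the choices made during rounding hardly matter, we use a Shapley–Folkman type argument (compare [1]) and the Fourier method of moment matching from [10].

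## 2 Definitions and Notation

There are $n$ players and $s$ strategies. Player $i$ receives $u^i_a(x)\in[0,1]$ when she plays $a$ and the vector $x$ counts the other players on each strategy. We set $u^i_a(x)=0$ for all other $x\in\mathbb Z^s$. Mixed strategies lie in the simplex $\Delta$ with vertices $e_1,\dots,e_s$, and a player *randomizes* if her mixed strategy is not a vertex.

For a profile $q\in\Delta^n$, let $S(q)$ be the random count vector of all players, and $S_{-i}(q)$ that of all players but $i$. The law of $S_{-i}(q)$ is the *view* of $i$. A strategy is an *$\eta$-best response* to a distribution if its expected payoff against it is within $\eta$ of the best. Following [6], $q$ is an *$\epsilon$-Nash equilibrium* if every strategy in a player's support is an $\epsilon$-best response to her view. It is an *$\epsilon$-approximate equilibrium*, a weaker notion, if no player can gain more than $\epsilon$ by deviating.

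We write $\|X\,;Y\|_1=\sum_x|\Pr[X=x]-\Pr[Y=x]|$. Moving a view by $\eta$ in this distance changes the payoff difference between any two strategies by at most $\eta$.

The covariance matrix of a mixed strategy $r$ is
$$C(r)=\sum_{a<b}r_ar_b(e_a-e_b)(e_a-e_b)^\top .$$
Let $\mathcal M$ be the set of matrices $I+\sum_{a<b}w_{ab}(e_a-e_b)(e_a-e_b)^\top$ with all $w_{ab}\ge0$. For $M\in\mathcal M$ define
$$\|v\|_M^2=v^\top M^{-1}v,\qquad |\xi|_M^2=\xi^\top M\xi,\qquad \ell_M(r)=\operatorname{tr}\big(M^{-1}C(r)\big)=\sum_a r_a\|e_a-r\|_M^2 .$$

A *Poisson multinomial* variable $T$ is a sum of independent vectors with values in $\{e_1,\dots,e_s\}$. We put $M_T=I+\operatorname{Cov}T\in\mathcal M$ and $\varphi_T(\xi)=\mathbb E e^{\mathrm i\langle\xi,T\rangle}$. We call $T$ *$M$-comparable* if $M/4\preceq M_T\preceq4M$. Since $C(r)\preceq I$, deleting one summand shrinks $M_T$ by a factor of at most 2.

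Throughout, $\kappa=\sqrt{2/\pi}$. We use three known estimates, all with absolute constants. If $S$ is a sum of independent indicators with mean $\mu$ and variance $\sigma^2>0$, then for all real $t$ and all integers $k$,
$$\Pr[S\le t]=\Phi\Big(\frac{t-\mu}\sigma\Big)+O\Big(\frac1\sigma\Big),\qquad \Pr[S=k]=\frac1\sigma\Phi'\Big(\frac{k-\mu}\sigma\Big)+O\Big(\frac1{\sigma^2}\Big).\tag{1}$$
Here $\Phi$ is the standard normal distribution function. The first estimate is the Berry–Esseen theorem, and the second is due to Platonov (see [15, Eq. (25)]). If $Z$ is a sum of independent centered variables, each bounded by $\eta$ in absolute value, the Wasserstein central limit theorem [2] gives
$$\mathbb E|Z|=\kappa\sqrt{\operatorname{Var}Z}+O(\eta).\tag{2}$$

## 3 Statement of Results

### 3.1 A Probabilistic Lemma

The constants in our upper bounds come from the following estimate, proved in the appendix. It needs no lower bound on the variance of $T$.

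**Lemma 3.1** *Let $T$ be Poisson multinomial and $M=M_T$. Let $(X,Y)$ be independent of $T$, with $X,Y\in\{e_1,\dots,e_s\}$ and $\mathbb E\|Y-X\|_M^2\le\theta^2$. Then*
$$\|T+Y-X\,;\,T\|_1\le\kappa\,\|\mathbb E[Y-X]\|_M+O(\theta^{3/2}),$$
*where the implied constant depends only on $s$.*

### 3.2 Optimal Thresholds

Let $m^*(\epsilon)$ be the least $m$ such that every two-strategy anonymous game has an $\epsilon$-Nash equilibrium in which either at most $m$ players randomize or all randomizing players use the same mixed strategy.

**Theorem 3.2** *As $\epsilon\to0$,*
$$m^*(\epsilon)=\frac{1+o(1)}{2\pi\epsilon^2}.$$

Let $m_s(\epsilon)$ be the least $m$ such that every $s$-strategy anonymous game has an $\epsilon$-Nash equilibrium with at most $m$ randomizing players.

**Theorem 3.3** *For fixed $s\ge2$, as $\epsilon\to0$,*
$$m_s(\epsilon)=(1+o(1))\,\frac{2(s-1)}{\pi\epsilon^2}.$$
*The same formula holds if $m_s$ is defined using $\epsilon$-approximate equilibria.*

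### 3.3 Equilibria with Good Payoffs

**Theorem 3.4** *There is a constant $c>0$ such that, for every sufficiently small $\epsilon$, some two-strategy anonymous game has the following properties.*

1. *It has an exact equilibrium $q^*$ in which every player is indifferent and has expected payoff at least $0.98$.*
2. *In every $\epsilon$-approximate equilibrium in which some player has expected payoff above $0.02$, at least $c/\epsilon^3$ players randomize, and they do not all use the same mixed strategy.*

Theorem 3.1 of [6] shows that any two-strategy profile can be rounded, moving every view by $O(1/k)$, so that either fewer than $k^3$ players randomize or all randomizing players agree.

**Corollary 3.5** *In that theorem, $k^3$ cannot be replaced by $o(k^3)$.*

*Proof:* Take $\epsilon$ to be a large constant times $1/k$, and round $q^*$. All players were indifferent, so the result is an $\epsilon$-Nash equilibrium with payoffs at least $0.98-O(1/k)$. Now apply part 2 of Theorem 3.4. ∎

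The lower bounds are proved in Section 4, and the upper bounds in Sections 5–7.

## 4 Details of the Lower Bounds

With two strategies, we identify a mixed strategy with the probability of strategy 2, and $S$ with the number of players choosing it. A player with *gain* $G:\mathbb Z\to[-1,1]$ has payoffs $u_2=(1+G)/2$ and $u_1=(1-G)/2$.

In this section $\delta\le1/100$ is a fixed positive number, and $\epsilon\to0$. All $o(1)$ terms are uniform over profiles and players.

### 4.1 Threshold Players

Let $B=\lceil1/\epsilon\rceil$. Let $Z$ be the sum of a centered $\mathrm{Bin}(2B,1/2)$ variable and an independent uniform variable on $[-1/2,1/2]$. Our smoothed step function is $f(x)=\mathbb E\operatorname{sgn}(x+Z)$. For a count $S$ put
$$H_S(t)=\mathbb Ef(S-t),\qquad \mu=\mathbb ES,\qquad \omega^2=\operatorname{Var}S+\frac B2,\qquad \rho=\frac{\epsilon\omega}\kappa .$$
The function $H_S$ is continuous and nonincreasing, and
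$$\operatorname{Var}S=\frac{2\rho^2}{\pi\epsilon^2}-\frac B2.\tag{3}$$

**Lemma 4.1** *For every profile $q$ and every $t$,*
$$H_S(t)=1-2\Phi\big((t-\mu)/\omega\big)+O(1/\omega).\tag{4}$$
*The function $H_S$ has a unique zero $t_0$, and $t_0=\mu+O(1)$. For $x$ in any fixed bounded interval and every player $i$,*
$$H_S(t_0-x)=\frac\epsilon\rho\,\big(x+o(1)\big),\qquad H_{S_{-i}}(t_0-x)=\frac\epsilon\rho\,\big(x-q_i+o(1)\big).\tag{5}$$

*Proof:* We have $H_S(t)=1-2\Pr[S+Z\le t]$. Apply (1) to the sum of $S$ and the binomial variable, whose standard deviation is $\omega\ge\sqrt{B/2}\to\infty$. The first estimate gives (4). The second shows that $H_S$, which is piecewise linear, has slope $-(1+o(1))\kappa/\omega$ on any bounded window around $\mu$. Since $H_S(\mu)=O(1/\omega)$ and $\kappa/\omega=\epsilon/\rho$, the claims about $H_S$ follow.

The same slope estimate holds for $H_{S_{-i}}$. Hence
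$$0=H_S(t_0)=(1-q_i)H_{S_{-i}}(t_0)+q_iH_{S_{-i}}(t_0-1)=H_{S_{-i}}(t_0)+\frac\epsilon\rho\,\big(q_i+o(1)\big),$$
and the second part of (5) follows. ∎

Given an integer $N\ge1/\epsilon^2$, let $\Gamma=\delta\mathbb Z\cap[-4,4]$ and $t_c=2N|\Gamma|$. The game $\mathcal G_0$ has the following groups of players.

- For each $\gamma\in\Gamma$, a group of $N$ *conformists* with gain $f(x-t_c-\gamma)$.
- One group of $2t_c$ *contrarians* with gain $-f(x-t_c)$.

**Lemma 4.2** *Consider a profile for the players of $\mathcal G_0$ and possibly some additional players, all counted in $S$. Let $R$ be a set of fewer than $N$ players that contains all additional players and all randomizing players. Then some player outside $R$ gains at least $(\epsilon/\rho)(1/2-\delta)$, in the payoffs of $\mathcal G_0$, by switching her strategy.*

*Proof:* Suppose first that $|t_0-t_c|\le3$. Choose $\gamma\in\Gamma$ such that $x=t_0-t_c-\gamma$ is within $\delta/2$ of $1/2$. Some member $i$ of that group lies outside $R$, so $q_i\in\{0,1\}$. By (5), she gains the required amount by switching.

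If $t_0>t_c+3$, then $\mu\ge t_c-O(1)$. The conformists and $R$ contribute at most $N|\Gamma|+N$ to $\mu$, so some contrarian outside $R$ plays strategy 2. If $t_0<t_c-3$, then $\mu\le t_c+O(1)<2t_c-N$, so some contrarian outside $R$ plays strategy 1. In both cases, (5) and monotonicity show that she gains at least $(\epsilon/\rho)(2-o(1))$ by switching. ∎

### 4.2 The Lower Bound in Theorem 3.3

Let $N=\lceil s/\epsilon^2\rceil$, and take one copy of $\mathcal G_0$ for each $a\in\{2,\dots,s\}$. A player of copy $a$ with gain $G$ receives $(1+G(x_a))/2$ from strategy $a$, receives $(1-G(x_a))/2$ from strategy 1, and receives 0 from all other strategies.

Consider an $\epsilon$-approximate equilibrium with $m$ randomizing players. We may assume $m<N$. Every player has a strategy worth at least $1/2$. So a player of copy $a$ puts probability at most $2\epsilon$ outside $\{1,a\}$, and none if she is pure.

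Let $S_a$ be the number of players choosing $a$. Apply Lemma 4.2 to $S_a$, with $R$ the set of all randomizing players, ignoring the pure players of the other copies. No player gains more than $\epsilon$ by switching, so the value of $\rho$ for $S_a$ is at least $1/2-\delta$. By (3),
$$(s-1)\Big(\frac{(1-2\delta)^2}{2\pi\epsilon^2}-\frac B2\Big)\le\sum_{a=2}^s\operatorname{Var}S_a\le m\Big(\frac14+2\epsilon\Big).$$
As $\delta$ is arbitrary, the lower bound follows for both notions of equilibrium. ∎

### 4.3 The Lower Bound in Theorem 3.2

Put $\rho_0=1/4-3\delta$, $\rho_1=1/4-2\delta$, $\bar\rho=\sqrt{5|\Gamma|}$ and $W=1000|\Gamma|$. Choose an integer $k$ so large that
$$\chi(\rho):=\Big(\frac{1-e^{-\rho^2}}{1-e^{-\rho_1^2}}\Big)^k=\sum_{j=0}^kc_je^{-j\rho^2}$$
satisfies $\chi(\rho_0)\le\delta/W$. The function $\chi$ is increasing, and $\chi(\rho_1)=1$. Define
$$g(x)=\sum_{j=0}^kc_j\cos\big(\sqrt{\pi j}\,\epsilon x\big),\qquad A=\sum_j|c_j|,\qquad K=2+2\bar\rho(1+WA).$$
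The numbers $W$, $A$ and $K$ depend only on $\delta$.

Start from $\mathcal G_0$ with $N$ a multiple of $W$ in $[1/\epsilon^2,2/\epsilon^2]$, and modify it in two ways.

- Within each group, give the players labels $w_i\in\{1,\dots,W\}$, using all labels equally often. Replace the gain $G_i(x)$ by $(1-\delta)G_i(x)+\epsilon w_i\,g(x-t_c)$. For small $\epsilon$ this lies in $[-1,1]$.
- For each $t\in t_c+\delta\mathbb Z$ with $|t-t_c|\le K+1$, add one *marker* with gain $f(x-t)$.

There are at most $11|\Gamma|/\epsilon^2$ players, so (3) gives $\rho\le\bar\rho$ in every profile. Fix an $\epsilon$-Nash equilibrium $q$.

**Step 1: $|t_0-t_c|\le K$.** Suppose $t_0>t_c+K$. By (5) and monotonicity, every contrarian has expected gain at most
$$-(1-\delta)\frac{\epsilon}{\bar\rho}\,(K-2)+\epsilon WA<-\epsilon .$$
So all contrarians play strategy 1, and $\mu\le t_c/2+O(1)$. This contradicts $\mu=t_0+O(1)$. Similarly, if $t_0<t_c-K$, all contrarians play strategy 2, and $\mu\ge2t_c$ is again a contradiction.

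**Step 2: $\mathbb Eg(S_{-i}-t_c)=\chi(\rho)+o(1)$.** For $u=\sqrt{\pi j}\,\epsilon$, expanding the logarithm of each indicator's characteristic function gives
$$\mathbb Ee^{\mathrm iu(S_{-i}-t_c)}=\exp\Big(\mathrm iu(\mathbb ES_{-i}-t_c)-\big(\tfrac12u^2+O(u^3)\big)\operatorname{Var}S_{-i}\Big).$$
By Step 1, (3) and $\rho\le\bar\rho$, this equals $e^{-j\rho^2}+o(1)$. Take real parts and sum with coefficients $c_j$.

**Step 3: $\rho<\rho_1$.** Otherwise $\chi(\rho)\ge1$ and $\rho\ge0.23$. Let $i$ and $j$ be randomizing players of the same group. Their expected gains lie in $[-\epsilon,\epsilon]$. By (5), their unmodified expected gains differ by at most $(\epsilon/\rho)(1+o(1))\le5\epsilon$. Step 2 then gives $|w_i-w_j|\le7+o(1)$.

So at most 8 labels randomize in each group, and at most $40N|\Gamma|/W+O(1)$ players randomize in all. By (3), $\rho^2\le10\pi|\Gamma|/W+o(1)<0.04$, a contradiction.

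**Step 4: two players randomize differently.** By Step 1, there are two markers whose values of $x=t_0-t$ are within $\delta/2$ of $1/4$ and of $3/4$, respectively. Let $i$ be either one. If $q_i\le x-\rho-\delta/2$, then by (5) her expected gain exceeds $\epsilon$. This forces $q_i=1$, which is absurd. The case $q_i\ge x+\rho+\delta/2$ is excluded symmetrically. Since $\rho+\delta<1/4$, one of these markers has $q_i\in(0,1/2)$ and the other has $q_i\in(1/2,1)$.

**Step 5: many players randomize.** Let $R$ consist of the markers and the randomizing players. If $|R|\ge N$, at least $1/\epsilon^2-O(1)$ players randomize. Otherwise, Lemma 4.2 and Step 3 give a pure player whose unmodified gain from switching is at least $1.9\epsilon$.

If $\rho\le\rho_0$, Step 2 bounds the added term by $2\delta\epsilon$ in expectation, so her true gain from switching exceeds $\epsilon$. Hence $\rho>\rho_0$, and the number of randomizing players is at least
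$$4\operatorname{Var}S\ge\frac{(1-12\delta)^2}{2\pi\epsilon^2}-2B .$$
Steps 4 and 5 apply to every $\epsilon$-Nash equilibrium, and $\delta$ is arbitrary. ∎

### 4.4 Proof of Theorem 3.4

Let $\lambda=\lfloor10^{-10}/\epsilon^2\rfloor$. Let $S^\circ\sim\mathrm{Bin}(\lambda^2,1/\lambda)$, and let $S^*$ be $S^\circ$ plus an independent fair indicator. Write $t^\circ$ and $t^*$ for the zeros of $H_{S^\circ}$ and $H_{S^*}$. Both are $\lambda+O(1)$, and (5) gives $t^*-t^\circ=1/2+o(1)$. The players are:

- a *crowd* of $\lambda^2$ players with gain 0;
- one *marker* with gain $f(x-t^\circ)$;
- for each $t\in\{t^*,t^*+\sqrt\lambda\}$ and each sign, a group of $3\lambda^2$ *inspectors* with gain $\pm(f(x-t)-H_{S^*}(t))/2$.

Finally, replace every payoff $u(x)$ by $0.99\cdot\mathbf 1[x\le2\lambda]+0.01\,u(x)$.

In $q^*$, the crowd plays $1/\lambda$, the marker plays $1/2$, and the inspectors play 0. Everybody is indifferent. By Chebyshev's inequality, every expected payoff is at least $0.98$. This proves part 1.

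For part 2, let $q$ be an $\epsilon$-approximate equilibrium in which some player receives more than $0.02$. Then $\Pr[S\le2\lambda+1]>0.01$. Since $\operatorname{Var}S\le\mu$, Chebyshev's inequality forces $\mu\le3\lambda$.

Each group of inspectors therefore has a member with $q_i\le1/\lambda$. Her view is within $2/\lambda$ of the law of $S$. She cannot profit by more than $\epsilon$ from moving to strategy 2, so her expected gain, before scaling, is at most $200\epsilon$. Using both signs, we get
$$|H_S(t)-H_{S^*}(t)|\le500\epsilon\qquad\text{for }t\in\{t^*,t^*+\sqrt\lambda\}.\tag{6}$$

Since $B=O(\sqrt\lambda)$, (4) gives $H_{S^*}(t^*+\sqrt\lambda)=1-2\Phi(1)+O(\lambda^{-1/2})$. Put $\eta=1/\omega+1/\sqrt\lambda=o(1)$. By (4) and (6),
$$\frac{t^*-\mu}\omega=O(\eta),\qquad\frac{t^*+\sqrt\lambda-\mu}\omega=1+O(\eta).$$
Subtracting shows that $\omega=(1+o(1))\sqrt\lambda$, so $\eta=O(\lambda^{-1/2})$. The same two equations now give $\omega=\sqrt\lambda+O(1)$ and $\mu=\lambda+O(1)$. Consequently
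$$\sum_iq_i^2=\mu-\operatorname{Var}S=O(\sqrt\lambda).$$

Only $O(\sqrt\lambda)$ players have $q_i=1$, so the probabilities of the randomizing players sum to at least $\lambda/2$. By Cauchy–Schwarz there are $\Omega(\lambda^{3/2})=\Omega(\epsilon^{-3})$ randomizing players, and one of them has $q_i=O(\lambda^{-1/2})$.

It remains to find a player who randomizes differently. We have $\rho\le2\cdot10^{-5}$ and $t_0-t^*=O(1)$. So (5) and (6) give $|t_0-t^*|\le500\rho+o(1)$, and $t_0-t^\circ$ is within $0.02$ of $1/2$. If the marker's probability were outside $(1/4,3/4)$, then by (5) she could gain at least $\frac34\cdot0.01\cdot0.2\,\epsilon/\rho>\epsilon$. Hence it lies in $(1/4,3/4)$. ∎

## 5 Overview of the Proof of the Upper Bounds

From now on $\theta$ is small in terms of $s$, and implied constants depend only on $s$. We write $M'\approx M$ if $(1-O(\theta^2))M\preceq M'\preceq(1+O(\theta^2))M$.

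**Definition 5.1** Given $M\in\mathcal M$, a move from $p\in\Delta$ to $r\in\Delta$ is *legal* if $r=p$, or if $\|r-p\|_M\le\theta$ and $\ell_M(p),\ell_M(r)\le8\theta^2$.

A *rule* consists of finitely many continuous *options* $r_j:\Delta\times\mathcal M\to\Delta$ and continuous *weights* $\nu_j:\Delta\times\mathcal M\to[0,1]$ with $\sum_j\nu_j=1$. An option is *active* at $(p,M)$ if its weight there is positive. Every active option must be a legal move from $p$, with support contained in that of $p$.

We work with an intended profile $p$ and its rounded version $q$. Let $X_i$ have law $p_i$ and be independent of everything else. Let $\alpha_i$ be the point of $[0,1]$ nearest to $\ell_M(p_i)/(8\theta^2)-1$. The *virtual view* of player $i$ is the mixture
$$V_i(q)=\alpha_i\,\mathcal L\big(S_{-i}(q)\big)+(1-\alpha_i)\,\mathcal L\big(S(q)-X_i\big),$$
where $\mathcal L$ denotes the law. For a player whom the rule may move, $\alpha_i=0$. Her virtual view then depends on the rounding only through the law of the total count.

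**Stage 1** proves the following statement for an arbitrary rule.

**Lemma 5.2** *For every game and every rule there are $M\in\mathcal M$ and profiles $p,q$ such that:*

*(a) each $q_i$ is a convex combination of the options active at $(p_i,M)$, and it equals one of them for all but $O(1)$ exceptional players;*

*(b) $M_{S(q)}\approx M$ and $\sum_i\ell_M(q_i)\le s-1+O(\theta^2)$;*

*(c) every strategy in the support of $p_i$ is an $O(\theta^{3/2})$-best response to $V_i(q)$;*

*(d) $q$ is a $(\kappa\theta+O(\theta^{3/2}))$-Nash equilibrium.*

**Stage 2** chooses one rule for each of the two theorems. Both stages use the next two lemmas.

**Lemma 5.3** *Suppose $M_{S(q)}\approx M$, both $\ell_M(p_i)$ and $\ell_M(q_i)$ are $O(\theta^2)$, and $\|q_i-p_i\|_M\le\theta+O(\theta^2)$. Then*
$$\|S(q)-X_i\,;\,S_{-i}(q)\|_1\le\kappa\theta+O(\theta^{3/2}).$$

*Proof:* Let $T=S_{-i}(q)$, and write $S(q)=T+Y$ with $Y$ of law $q_i$. As $C(q_i)\preceq\ell_M(q_i)M$, we have $M_T\approx M$. Moreover,
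$$\mathbb E\|Y-X_i\|_M^2=\ell_M(q_i)+\ell_M(p_i)+\|q_i-p_i\|_M^2=O(\theta^2).$$
Now apply Lemma 3.1, with a constant multiple of $\theta$ in place of $\theta$. ∎

**Lemma 5.4** *Let $T,T'$ be $M$-comparable Poisson multinomial variables with the same mean. Suppose that*
$$\varphi_T(\xi)=\varphi_{T'}(\xi)\exp\big(O(\theta^2(1+|\xi|_M^4))\big)\qquad\text{whenever }|\xi|_M\le\theta^{-1/4}.$$
*Then $\|T\,;T'\|_1=O(\theta^{3/2})$.*

The proof is in the appendix.

## 6 Details of Stage 1

### 6.1 The Fixed Point

For $r\in\Delta$, let $\beta_a(r)$ be proportional to $\max(r_a-\frac1{2s},0)$, normalized so that $\sum_a\beta_a(r)=1$. These functions are continuous. Let $F(r)\in\mathbb R^d$ list all products of some $\beta_a(r)$ with a monomial in $r$ of degree at most 3. Here $d$ depends only on $s$. Both $r$ and $C(r)$ are linear functions of $F(r)$.

Given a profile $p$ and a matrix $M$, write $r_{ij}$ and $\nu_{ij}$ for the options and weights at $(p_i,M)$. Let $Q(p,M)$ be the set of row-stochastic matrices $x=(x_{ij})$ such that:

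1. $\sum_{i,j}x_{ij}F(r_{ij})=\sum_{i,j}\nu_{ij}F(r_{ij})$;
2. at most $d$ rows have more than one positive entry;
3. $x_{ij}>0$ only if the move from $p_i$ to $r_{ij}$ is legal.

Legality is a closed condition, so $Q$ has a closed graph. To see that $Q(p,M)$ is nonempty, consider the polytope of row-stochastic matrices that satisfy condition 1 and vanish wherever $\nu$ does. It contains $\nu$. Any vertex of it has at most $n+d$ positive entries, and so belongs to $Q(p,M)$.

For $x\in Q(p,M)$, define the profile $q(x)$ by $q_i(x)=\sum_jx_{ij}r_{ij}$.

Let $\mathcal M_n\subset\mathcal M$ consist of the matrices with all $w_{ab}\le n$. Let $\mathcal V$ be the simplex of distributions on $\{-1,\dots,n\}^s$. Map $(p,M,V)\in\Delta^n\times\mathcal M_n\times\mathcal V^n$ to the set of all $(p',M',V')$ such that:

- each $p_i'$ is supported on best responses to $V_i$;
- $M'=I+\sum_{i,j}\nu_{ij}C(r_{ij})$;
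- $V'$ lies in the convex hull of $\{(V_i(q(x)))_{i\le n}:x\in Q(p,M)\}$.

The virtual views are continuous in $(p,M,x)$. So this correspondence on a compact convex set has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(p,M,V)$. We fix it and drop the subscript $M$.

### 6.2 All Roundings Look Alike

Let $x\in Q(p,M)$ and $q=q(x)$. By condition 1, $\mathbb ES(q)$ does not depend on $x$, and $\sum_{i,j}x_{ij}C(r_{ij})=M-I$. The all-ones vector is an eigenvector of $M$ with eigenvalue 1, so
$$\sum_{i,j}x_{ij}\,\ell(r_{ij})=\operatorname{tr}(I-M^{-1})\le s-1.\tag{7}$$

Call player $i$ *heavy* if $\ell(p_i)>8\theta^2$, and *light* otherwise. For a heavy player, every legal option equals $p_i$, so $q_i=p_i$. For a light player, every legal option $r$ satisfies $\|r-p_i\|\le\theta$ and $\ell(r)\le8\theta^2$. Hence $\|q_i-p_i\|\le\theta$. Moreover, the matrix
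$$C(q_i)-\sum_jx_{ij}C(r_{ij})=\sum_jx_{ij}(r_{ij}-q_i)(r_{ij}-q_i)^\top$$
is positive semidefinite, and its product with $M^{-1}$ has trace at most $4\theta^2$. It vanishes for all but $d$ players. Thus $\ell(q_i)\le12\theta^2$ for light players, and property (b) holds for every $x\in Q(p,M)$.

Now fix $\xi$ with $|\xi|\le\theta^{-1/4}$. Let $r\in\Delta$ satisfy $\ell(r)\le12\theta^2$, and let $X$ have law $r$. Since $\mathbb Ee^{\mathrm i\langle\xi,X-r\rangle}=1+O(\ell(r)|\xi|^2)$, we may use the principal logarithm to define
$$L(r):=\mathrm i\langle\xi,r\rangle+\log\mathbb Ee^{\mathrm i\langle\xi,X-r\rangle}=\mathrm i\langle\xi,r\rangle+O(\theta^2|\xi|^2).\tag{8}$$
This is a logarithm of $\varphi_X(\xi)$.

Suppose $\beta_a(r)>0$. Then $r_a>\frac1{2s}$, so $\|e_a-r\|^2\le2s\,\ell(r)$. The quantity $z_a=\sum_br_be^{\mathrm i(\xi_b-\xi_a)}-1$ is affine in $r$, and
$$|z_a|\le|\xi|\,\mathbb E\|X-e_a\|=O\big(\sqrt{\ell(r)}\,|\xi|\big)=O(\theta^{3/4}).$$
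Now $\mathrm i\xi_a+\log(1+z_a)$ is also a logarithm of $\varphi_X(\xi)$. It is within $O(\theta^{3/4})$ of $L(r)$, so the two are equal. Averaging over $a$ gives
$$L(r)=\sum_a\beta_a(r)\Big(\mathrm i\xi_a+z_a-\frac{z_a^2}2+\frac{z_a^3}3\Big)+O\big(\theta^2\ell(r)|\xi|^4\big).\tag{9}$$
The main term is a linear function of $F(r)$ whose coefficients depend only on $\xi$.

For a light player, $L(q_i)=\sum_jx_{ij}L(r_{ij})$ if her row has a single positive entry. For the at most $d$ other light players, this equation holds up to $O(\theta^2|\xi|^2)$, by (8). Using (7) and (9), we find that
$$\sum_{i\text{ light}}L(q_i)\quad\text{equals a fixed linear function of}\quad\sum_{i\text{ light}}\sum_jx_{ij}F(r_{ij}),$$
up to an error of $O(\theta^2(1+|\xi|^4))$. The sum on the right does not depend on $x$, by condition 1 and because each heavy player always contributes $F(p_i)$.

Thus, for any $x,x'\in Q(p,M)$, Lemma 5.4 applies to $S(q(x))$ and $S(q(x'))$. It also applies to $S_{-i}(q(x))$ and $S_{-i}(q(x'))$ when $i$ is heavy. Since $\alpha_i>0$ only for heavy players, and convolution does not increase $\ell_1$ distance,
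$$\|V_i(q(x))-V_i(q(x'))\|_1=O(\theta^{3/2})\qquad\text{for all }i.\tag{10}$$

### 6.3 Concluding Stage 1

Let $x$ be a vertex of the polytope in Section 6.1, and put $q=q(x)$. Then (a) holds, and (b) was shown above. The profile $p$ best responds to $V$, which is a convex combination of tuples of virtual views. So (10) gives (c).

If $\alpha_i=1$, the virtual view of $i$ is her true view. Otherwise $\ell(p_i),\ell(q_i)\le16\theta^2$, and Lemma 5.3 puts her true view within $\kappa\theta+O(\theta^{3/2})$ of $V_i(q)$. The support of $q_i$ lies in that of $p_i$, so (d) follows. ∎

## 7 Details of Stage 2

Fix $\delta\in(0,1/100]$ and set $\theta=(1-\delta)\epsilon/\kappa$. For small $\epsilon$ we have $\kappa\theta+O(\theta^{3/2})\le\epsilon$, so Lemma 5.2 yields $\epsilon$-Nash equilibria.

### 7.1 The Upper Bound in Theorem 3.3

The options are $p$ itself and $e_1,\dots,e_s$. The weight $\nu_0$ of $p$ is 0 for $\ell_M(p)\le(1-2\delta)\theta^2$, is 1 for $\ell_M(p)\ge(1-\delta)\theta^2$, and is linear in $\ell_M(p)$ in between. The remaining weight is divided among the $e_a$ in proportion to
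$$p_a\max\big(\theta^2-\|e_a-p\|_M^2,\,0\big).$$
When $\nu_0<1$, these numbers sum to at least $\theta^2-\ell_M(p)>\delta\theta^2$. So the weights are well defined and continuous. An active $e_a$ is in the support of $p$ and within $\theta$ of $p$, so this is a rule.

In the equilibrium given by Lemma 5.2, every non-exceptional randomizing player has $\ell_M(q_i)>(1-2\delta)\theta^2$. By (b), the number of randomizing players is at most
$$\frac{s-1}{(1-2\delta)\theta^2}+O(1)=(1+O(\delta))\frac{2(s-1)}{\pi\epsilon^2}+O(1).$$
As $\delta$ is arbitrary, this proves Theorem 3.3. ∎

### 7.2 The Upper Bound in Theorem 3.2

Let $s=2$, and identify mixed strategies with points of $[0,1]$. With $v=w_{12}+1/2$,
$$\|r-p\|_M=\frac{|r-p|}{\sqrt v},\qquad\ell_M(r)=\frac{r(1-r)}v .$$
Put $\theta_0=\theta/(1+\delta)$ and $\tau=\min(1/2,\,8\theta_0^2v)$. The minimum of two numbers is at most their geometric mean, so $\tau\le2\theta_0\sqrt v$.

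The options are $0$, $1$, and the point of $[\tau,1-\tau]$ nearest to $p$. The weight of $0$ is 1 for $p\le(1-\delta)\tau/2$, is 0 for $p\ge(1+\delta)\tau/2$, and is linear in between. The weight of $1$ is defined symmetrically, and the third option receives the rest. This resembles the first stage of [6], except that the cutoff $\tau$ is determined by the fixed point.

An active option moves $p$ by at most $(1+\delta)\tau/2\le\theta\sqrt v$. If it moves $p$ at all, both points have $\ell_M\le\tau/v\le8\theta^2$. Pure strategies are not moved. So this is a rule. Let $M,p,q$ be given by Lemma 5.2.

**The case $\tau<1/2$.** Every non-exceptional randomizing player has $\ell_M(q_i)\ge\tau(1-\tau)/v\ge4\theta_0^2$. By (b), the number of randomizing players is at most
$$\frac1{4\theta_0^2}+O(1)=\frac{1+O(\delta)}{2\pi\epsilon^2}+O(1).$$

**The case $\tau=1/2$.** Now all options lie in $\{0,1/2,1\}$, and $v\ge1/(16\theta^2)$. Every $r$ has $\ell_M(r)\le4\theta^2$, so all $\alpha_i$ vanish.

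Move each exceptional player to one of her active options, and let $m$ be the number of players now at $1/2$. By (b), $m=\Omega(v)$. Move these $m$ players to a common value $1/2+O(1/m)$, chosen to restore the sum $\sum_iq_i$. Call the resulting profile $\tilde q$. All of its randomizing players use the same mixed strategy, and the support of each $\tilde q_i$ lies in that of $p_i$.

We have $\sum_i|\tilde q_i-q_i|=O(1)$. So the variance changes by $O(1)=O(\theta^2v)$, and $M_{S(\tilde q)}\approx M$. Also $\|\tilde q_i-p_i\|_M\le\theta+O(\theta^3)$.

Next let $|\xi|_M\le\theta^{-1/4}$ and $t=\xi_2-\xi_1$. Then $t^2\le|\xi|_M^2/w_{12}=O(\theta^2|\xi|_M^2)$, and in particular $|t|\le1$. The function
$$J(r,t)=\log\big(e^{-\mathrm irt}(1-r+re^{\mathrm it})\big)$$
is smooth on $[0,1]\times[-1,1]$. For each $r$ it vanishes to second order at $t=0$, so $\partial_rJ=O(t^2)$. Since the means agree,
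$$\varphi_{S(\tilde q)}(\xi)=\varphi_{S(q)}(\xi)\exp\Big(\sum_i\big(J(\tilde q_i,t)-J(q_i,t)\big)\Big)=\varphi_{S(q)}(\xi)\,e^{O(\theta^2|\xi|_M^2)} .$$

By Lemma 5.4, $\|S(\tilde q)\,;S(q)\|_1=O(\theta^{3/2})$. So (c) also holds with $V_i(\tilde q)$ in place of $V_i(q)$. Lemma 5.3, applied to $\tilde q$, now shows that $\tilde q$ is an $\epsilon$-Nash equilibrium.

In either case one alternative of the dichotomy holds. As $\delta$ is arbitrary, this proves Theorem 3.2. ∎

# APPENDIX

## A Missing Proofs

Fix $M\in\mathcal M$ with weights $w_{ab}$, and drop the subscript $M$. Below, $c$ denotes positive constants depending only on $s$.

Take a spanning tree on $\{1,\dots,s\}$ of maximum $w$-weight. Define
$$\Omega=\big\{\xi:\ \xi_1\in[-\pi,\pi),\ \ \xi_a-\xi_b\in[-\pi,\pi)\text{ for all tree edges }a<b\big\}.$$
These coordinates are unimodular, so $\Omega$ is a fundamental domain for $2\pi\mathbb Z^s$. On $\Omega$, every $|\xi_a|$ is at most $s\pi$.

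**Lemma A.1** *If $T$ is $M$-comparable, then $|\varphi_T(\xi)|=O(e^{-c|\xi|^2})$ on $\Omega$, and $\Pr[\|T-\mathbb ET\|>\Lambda]=O(e^{-c\Lambda})$ for all $\Lambda\ge0$.*

*Proof:* Let $\zeta_a=e^{\mathrm i\xi_a}$. The characteristic function of a summand with law $r$ has squared modulus $1-\zeta^*C(r)\zeta$. Hence
$$|\varphi_T(\xi)|^2\le\exp(s-\zeta^*M_T\zeta)\le\exp(s-\zeta^*M\zeta/4).$$
Every edge of the tree path from $a$ to $b$ has weight at least $w_{ab}$. Also $|t|\le\frac\pi2|e^{\mathrm it}-1|$ on $[-\pi,\pi]$. By Cauchy–Schwarz along these paths,
$$|\xi|^2=O\Big(1+\sum_{\text{tree edges }ab}w_{ab}|\zeta_a-\zeta_b|^2\Big)=O(1+\zeta^*M\zeta).$$
This proves the first claim.

Each coordinate of $M^{-1/2}(T-\mathbb ET)$ is a sum of independent centered variables bounded by 2, with total variance at most 4. The second claim follows from Bernstein's inequality. ∎

**Lemma A.2** *Let $g:\mathbb Z^s\to\mathbb R$ have finite support, let $\mu\in\mathbb R^s$, and put $\hat g(\xi)=\sum_xg(x)e^{\mathrm i\langle\xi,x\rangle}$. Suppose that $|\hat g(\xi)|=O(\theta^2e^{-c|\xi|^2})$ on $\Omega$, and that $\sum_{\|x-\mu\|>\theta^{-1/s}}|g(x)|=O(\theta^2)$. Then $\sum_x|g(x)|=O(\theta^{3/2})$.*

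*Proof:* By Parseval's identity, $\sum_xg(x)^2=O(\theta^4/\sqrt{\det M})$. Since $M\succeq I$, the unit cubes centered at the lattice points with $\|x-\mu\|\le\theta^{-1/s}$ lie in the concentric ellipsoid of radius $\theta^{-1/s}+\sqrt s$. So there are $O(\theta^{-1}\sqrt{\det M})$ such points. Apply Cauchy–Schwarz to them. ∎

*Proof of Lemma 5.4:* Let $g$ be the difference of the two laws. For $\xi\in\Omega$ with $|\xi|\le\theta^{-1/4}$, the hypothesis and Lemma A.1 give $|\hat g(\xi)|=O(\theta^2(1+|\xi|^4)e^{-c|\xi|^2})$. For the other $\xi\in\Omega$, both characteristic functions are $O(\theta^2e^{-c|\xi|^2/2})$. Lemma A.1 also supplies the tail condition around the common mean, so Lemma A.2 applies. ∎

*Proof of Lemma 3.1:* We may assume that $\theta$ is small. Let $h=\mathbb E[Y-X]$, $y=M^{-1}h$ and $\mu=\mathbb ET$.

We first show that
$$\max_a|y_a|\le\theta^2.\tag{11}$$
For $a\ne b$, the vector $v=M^{-1}(e_b-e_a)$ is nonzero and its coordinates sum to zero. Also $(Mv)_k=v_k+\sum_{l\ne k}w_{kl}(v_k-v_l)$. This is positive where $v$ is largest and negative where $v$ is smallest. So the maximum of $v$ is at $b$ and the minimum is at $a$. Hence $\max_k|v_k|\le v_b-v_a=\|e_b-e_a\|^2$. Averaging over $(X,Y)$ gives (11).

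Now consider
$$g(x)=\Pr[T+Y-X=x]-\Pr[T=x]-\langle y,x-\mu\rangle\Pr[T=x].$$
Let $\xi\in\Omega$. The first two terms of $g$ have Fourier transform
$$\varphi_T(\xi)\big(\mathrm i\langle\xi,h\rangle+O(\theta^2|\xi|^2)\big).\tag{12}$$

For the third term, write $T=\sum_jZ_j$ with $Z_j$ of law $r_j$. Put $\bar Z_j=Z_j-r_j$ and $v_j=\xi^\top C(r_j)\xi$. By (11), both $\langle y,\bar Z_j\rangle$ and $y^\top C(r_j)\xi$ are $O(\theta^2)$. Also $\mathbb Ee^{\mathrm i\langle\xi,\bar Z_j\rangle}=1+O(v_j)$. Taylor expansion therefore gives
$$\mathbb E\big[\langle y,\bar Z_j\rangle e^{\mathrm i\langle\xi,\bar Z_j\rangle}\big]=\mathrm i\,y^\top C(r_j)\xi\cdot\mathbb Ee^{\mathrm i\langle\xi,\bar Z_j\rangle}+O(\theta^2v_j).$$
Multiply by $e^{\mathrm i\langle\xi,r_j\rangle}\varphi_{T-Z_j}(\xi)$ and sum over $j$. Each $T-Z_j$ is $M$-comparable, and $\sum_jv_j\le|\xi|^2$. So Lemma A.1 yields
$$\mathbb E\big[\langle y,T-\mu\rangle e^{\mathrm i\langle\xi,T\rangle}\big]=\mathrm i\,y^\top(M-I)\xi\;\varphi_T(\xi)+O\big(\theta^2|\xi|^2e^{-c|\xi|^2}\big).\tag{13}$$

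Since $y^\top(M-I)\xi=\langle h,\xi\rangle+O(\theta^2)$, the main terms of (12) and (13) cancel in $\hat g$. This verifies the first hypothesis of Lemma A.2. The second follows from Lemma A.1, because $\|Y-X\|\le2$ and $|\langle y,x-\mu\rangle|\le\|h\|\,\|x-\mu\|\le\|x-\mu\|$. Therefore
$$\|T+Y-X\,;T\|_1\le\mathbb E|\langle y,T-\mu\rangle|+O(\theta^{3/2}).$$

Finally, $\langle y,T-\mu\rangle$ has variance $y^\top(M-I)y\le\|h\|^2$, and by (11) its summands are $O(\theta^2)$. By (2), its expected absolute value is at most $\kappa\|h\|+O(\theta^2)$. ∎
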